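# Interval data minmax regret cut and labeling problems: tight bounds and a classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two algorithms apply to the interval data minmax regret version of every polynomially solvable minisum problem. The midpoint scenario yields a 2-approximation, and enumerating $2^d$ extreme scenarios, where $d$ is the number of uncertain parameters, yields an exact solution. We show that both are optimal for the minimum cut problem with two terminals. Every constant ratio below 2 is NP-hard to achieve, even if each interval is $[0,1]$ or $[1,1]$. Under the Strong Exponential Time Hypothesis, the base 2 of the exact algorithm cannot be lowered. We then classify the problems of assigning labels from a fixed finite set to variables, with interval costs of labels and with known local costs and constraints of finitely many fixed types. Each such problem either has a fully polynomial approximation scheme or obeys both lower bounds. Assuming $\mathrm P\ne\mathrm{NP}$, we also determine which of them are polynomially solvable.

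*Keywords:* Minmax regret optimization; Minimum cut; Hardness of approximation; Valued constraints

## 1. Introduction

In interval data minmax regret optimization, each cost coefficient is known only to lie in an interval. One seeks a solution whose largest possible loss, measured against the best solution in hindsight, is smallest. See [2,16] for background.

Averbakh and Lebedev [4] proved that the spanning tree and shortest path problems become NP-hard in this model, even when all interval bounds are 0 or 1. They took this as evidence that broad polynomially solvable classes of minisum problems are unlikely to exist. They also showed that a minisum problem with $d$ uncertain coefficients can be solved by examining its $2^d$ extreme scenarios. Kasperski and Zieliński [10] found a second general algorithm: an optimal solution for the midpoints of the intervals is a 2-approximation.

The lower bounds in the literature are far from this ratio. Lee, Tsai and Wang [17] excluded ratios below $1153/1152$ for spanning trees. Kasperski and Zieliński [14] recently raised this bound to about $1.0026$ and, assuming the Unique Games Conjecture, excluded ratios below $4/3$ for the assignment problem. For cuts, Aissi, Bazgan and Vanderpooten [1] proved that the problem with two terminals is strongly NP-hard, whereas the undirected problem without terminals is polynomial. We know of no earlier constant inapproximability bound for the former.

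We prove the following.

1. The interval data minmax regret minimum cut problem with two terminals is NP-hard to approximate within any constant ratio below 2. This holds on undirected networks with intervals $[0,1]$ and $[1,1]$.
2. Under the Strong Exponential Time Hypothesis (SETH), this problem with general integer bounds cannot be solved in time $(2-\delta)^d$ times a polynomial, for any $\delta>0$.
3. Every labeling problem defined by a finite set of local cost functions and constraints on a finite set of labels, with interval costs of labels, is of one of three kinds. It is polynomially solvable, or it is NP-hard but has a fully polynomial approximation scheme (FPTAS), or it is subject to both of the above lower bounds.

The first two results show that neither general algorithm can be improved in general, under the stated assumptions. The third turns the expectation expressed in [4] into a theorem for a large family, which includes cuts, closure problems, vertex covers and Markov random fields. In this family, unless $\mathrm P=\mathrm{NP}$, a ratio below 2 is attainable only for problems that reduce to choosing a path in a series-parallel network. Spanning trees and paths in general networks lie outside the family.

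## 2. Preliminaries

Let $E$ be a finite set and $A$ a family of feasible subsets of $E$. Each $e\in E$ has an interval $[c_e^-,c_e^+]$ with nonnegative bounds. A *scenario* $s$ selects a value $c_e^{(s)}$ from each interval, and $F_s(X)=\sum_{e\in X}c_e^{(s)}$. We use the notation of [4].

**Problem OPT($s$).** Minimize $F_s(X)$ over $X\in A$.

**Problem ROB.** Minimize over $X\in A$ the worst-case regret
$$Z(X)=\max_s\max_{Y\in A}\,\bigl(F_s(X)-F_s(Y)\bigr).$$

The outer maximum is attained by taking upper bounds on $X$ and lower bounds elsewhere. Thus $Z(X)$ is computable in polynomial time whenever Problem OPT($s$) is polynomially solvable. Throughout, $d$ is the number of elements with $c_e^-<c_e^+$.

Call a polynomial reduction *faithful* if it has the following properties.

- It preserves $d$.
- It multiplies the optimal value by a known constant $\kappa>0$.
- Any solution of value $z$ of the new instance can be converted in polynomial time into a solution of value at most $z/\kappa$ of the original instance.

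Faithful reductions preserve both kinds of lower bounds considered here.

For 0–1 vectors, $|x-y|$ denotes the Hamming distance and $\bar x$ the complement of $x$. We write $[q]=\{1,\dots,q\}$.

## 3. The interval data minmax regret minimum cut problem

Let $G$ be an undirected graph with terminals $a,b$. In **Problem ROB.CUT**, the elements are the edges of $G$. A feasible solution consists of the edges leaving a set of nodes that contains $a$ but not $b$. In **Problem ROB.COVER**, the elements are the nodes of a bipartite graph and the feasible solutions are its vertex covers. In both cases Problem OPT($s$) is solved by a maximum flow computation, so ratio 2 is attainable [10].

**Theorem 1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate Problem ROB.CUT within $2-\varepsilon$. This is so even if $G$ is simple, each interval is $[0,1]$ or $[1,1]$, and all uncertain edges are incident to $b$. It is also NP-hard to approximate Problem ROB.COVER within $2-\varepsilon$, even with integer bounds written in unary.*

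The proof uses two auxiliary problems.

**Problem P1.** The input is a positive integer $w$ and a function on $\{0,1\}^d$ of the form
$$f(x)=\ell(x)-\sum_{I}\alpha_I\prod_{i\in I}x_i-\sum_{I}\beta_I\prod_{i\in I}(1-x_i).\tag{1}$$
Here $\ell$ is affine, the sums run over listed nonempty sets, and $\alpha_I,\beta_I\ge0$. All coefficients and $w$ are integers written in unary. Minimize
$$Z_f(x)=\max_{y\in\{0,1\}^d}\bigl(f(x)-f(y)+w|x-y|\bigr).$$

**Problem P2 (Label cover with gap $\eta$).** The input is a bipartite graph with edge set $T$ and a map $\pi_t:[q]\to[q]$ for each $t\in T$. A labeling $\lambda$ of the nodes *satisfies* the edge $t=(u,v)$, where $u$ is the left endpoint, if $\pi_t(\lambda(u))=\lambda(v)$. Distinguish between two cases:

- "Yes": some labeling satisfies every edge.
- "No": every labeling satisfies at most $\eta|T|$ edges.

By the PCP theorem [3] and the parallel repetition theorem [19], for each $\eta>0$ there is a constant $q$ for which Problem P2 is NP-hard. The constant can be increased at will, by duplicating a left label and adding unused right labels.

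We first reduce Problem P1 to our two problems, using classical representations of pseudo-Boolean functions [5,18,20]. The main step, Lemma 2, is a reduction from Problem P2 to Problem P1.

**Lemma 1.** *Problem P1 reduces faithfully to Problems ROB.CUT and ROB.COVER with integer bounds written in unary. In the first case, all uncertain edges are incident to $b$.*

**Proof.** Introduce a new 0–1 variable $z$ for each product in (1), and use
$$-\prod_{i\in I}x_i=\min_z\,z\Bigl(|I|-1-\sum_{i\in I}x_i\Bigr),\qquad
-\prod_{i\in I}(1-x_i)=\min_z\,(1-z)\Bigl(\sum_{i\in I}x_i-1\Bigr).$$
Let $\xi$ be the vector of all variables, old and new. Then $f(x)$ is the minimum, over the new variables, of a function
$$h(\xi)=\ell'(\xi)-\sum_{i<j}\gamma_{ij}\xi_i\xi_j$$
with integer coefficients, where $\ell'$ is affine and $\gamma_{ij}\ge0$. Consider the uncertain objective
$$h(\xi)+\sum_{i=1}^d\sigma_ix_i,\qquad \sigma\in[-w,w]^d.\tag{2}$$
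The worst-case regret of $\xi$ for (2) is $h(\xi)-f(x)+Z_f(x)$. This is at least $Z_f(x)$, with equality for the best values of the new variables. It remains to represent (2) by cuts and by covers.

*Cuts.* Since $-2\xi_i\xi_j=|\xi_i-\xi_j|-\xi_i-\xi_j$, there are integers $\mu_i$ such that
$$2h(\xi)=\text{const}+\sum_i\mu_i\xi_i+\sum_{i<j}\gamma_{ij}|\xi_i-\xi_j|.$$
Create a node for each variable, and let $\xi_i=1$ mean that node $i$ is on the side of $a$. Put $M=2w+\max_i|\mu_i|$. Give edges $(i,j)$, $(a,i)$ and $(i,b)$ the capacities $\gamma_{ij}$, $M$ and $M+\mu_i$, respectively. For the $d$ old variables, replace the last capacity by the interval $[M+\mu_i-2w,\,M+\mu_i+2w]$. The capacity of a cut is then twice (2), plus a constant.

*Covers.* Add one more new variable $\xi_0$, and add $M'(1-\xi_0)\sum_{i\ne0}\xi_i$ to $h$, where $M'>0$. This preserves both the form of $h$ and its minimum over the new variables. Choose $M'$ so that the linear coefficient of each $\xi_i$, $i\neq 0$, is at least $w$.

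Create a node for each variable, with weight equal to its linear coefficient in (2). These weights are nonnegative in every scenario. For each $\gamma_{ij}>0$, create a node of weight $\gamma_{ij}$ adjacent to $i$ and $j$. The graph is bipartite. A cover whose variable nodes are given by $\xi$ must contain the node $ij$ unless $\xi_i\xi_j=1$. The smallest such cover therefore has weight (2), plus a constant. Additional nodes cannot decrease the regret. □

**Lemma 2.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate Problem P1 within $2-\varepsilon$.*

The idea is as follows. In the "No" case, $f$ will be almost unable to distinguish a cheap vector from its complement, so the complement will be a very bad alternative. In the "Yes" case, there will be a cheap vector for which $f$ penalizes disagreement on substantially more than half of the coordinates.

**Proof.** Fix an integer $K\ge10$. Take an instance of Problem P2 with $\eta=K^{-5}$ and constant $q\ge K$.

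Let $\Omega=T\times[q]$, and call its members *letters*. If $t=(u,v)$, the letter $(t,i)$ *proposes* label $i$ to $u$ and label $\pi_t(i)$ to $v$. For $P\subseteq\Omega$, let $\Lambda_v(P)$ be the set of labels proposed to node $v$ by letters of $P$. Define
$$N(P)=\frac1{|T|}\sum_{(u,v)\in T}\bigl(|\Lambda_u(P)|+|\Lambda_v(P)|\bigr),\qquad
C(P)=\frac{|\{t:(t,i)\in P\text{ for some }i\}|}{|T|}.$$
The following estimate is the usual decoding of lists of labels.

**Observation 1.** *In the "No" case, $C(P)\le N(P)/K^2+1/K$ for every $P\subseteq\Omega$.*

Indeed, the fraction of edges with $|\Lambda_u(P)|+|\Lambda_v(P)|>K^2$ is at most $N(P)/K^2$. Label each node $v$ independently and uniformly from $\Lambda_v(P)$, or arbitrarily if this set is empty. Every remaining edge counted by $C(P)$ is satisfied with probability at least $K^{-4}$. The fraction of such edges is therefore at most $K^4\eta=1/K$.

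Let $k$ be the largest integer with $(1-1/q)^k\ge1/2$, and put $p_0=(1-1/q)^k$. Then
$$1\le k\le q-1,\qquad \tfrac12\le p_0\le\tfrac12+\tfrac1q.\tag{3}$$

The instance of Problem P1 has one variable $x(\omega)$ for each *word* $\omega\in\Omega^k$. Let $\omega^{j\to o}$ be the word obtained by replacing the $j$th letter of $\omega$ with $o$. Put
$$P_j(x,\omega)=\{o\in\Omega:\ x(\omega^{j\to o})\ne x(\omega)\}.$$
Expectations below are over independent uniform $\omega\in\Omega^k$ and $j\in[k]$. Define
$$f_1(x)=\mathbf E\,N(P_j(x,\omega)),\qquad f_2(x)=\mathbf E\bigl[x(\omega)\,C(P_j(x,\omega))\bigr],$$
$$f=\frac{f_1}{K}+2f_2,\qquad w=|\Omega|^{-k}.$$
Thus $w|x-y|$ is the fraction of words on which $x$ and $y$ differ.

**Observation 2.** *After $f$ and $w$ are multiplied by $Kk|T||\Omega|^k$, they form an instance of Problem P1 that can be constructed in polynomial time.*

Indeed, both $N(P)$ and $C(P)$ are sums of indicators of events $P\cap Q\ne\emptyset$, with coefficients that are nonnegative integer multiples of $1/|T|$. For $N$, the set $Q$ consists of the letters proposing a given label to a given node. For $C$, it is $\{t\}\times[q]$.

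Given $\omega,j,Q$, let $I=\{\omega\}\cup\{\omega^{j\to o}:o\in Q\}$. The indicator of $P_j(x,\omega)\cap Q\ne\emptyset$ equals
$$1-\prod_{\tau\in I}x(\tau)-\prod_{\tau\in I}(1-x(\tau)).$$
Its product with $x(\omega)$ equals $x(\omega)-\prod_{\tau\in I}x(\tau)$. Both expressions have the form (1). Since $K,q,k$ are constants, the number of terms and the scaled coefficients are polynomially bounded.

We continue with the unscaled instance.

**Statement 1.** *In the "No" case, $Z_f(x)\ge1-4/K$ for every $x$.*

The alternative $y=0$ has $f(y)=0$, so $Z_f(x)\ge f(x)\ge f_1(x)/K$. We may therefore assume $f_1(x)\le K$.

Complementation does not change the sets $P_j(x,\omega)$. Hence $f_1(\bar x)=f_1(x)$, and Observation 1 gives
$$f_2(\bar x)\le\mathbf E\,C(P_j(x,\omega))\le\frac{f_1(x)}{K^2}+\frac1K\le\frac2K.$$
The alternative $y=\bar x$ now yields
$$Z_f(x)\ge2f_2(x)-2f_2(\bar x)+1\ge1-4/K.$$
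This proves Statement 1.

**Statement 2.** *In the "Yes" case, some $x^*$ has $Z_f(x^*)\le1/2+7/K$.*

Let $\lambda$ satisfy every edge, and put
$$H=\{(t,\lambda(u)):t=(u,v)\in T\}.$$
The set $H$ has exactly one letter for each edge, so $|H|/|\Omega|=1/q$. Its letters propose only the labels given by $\lambda$, so $N(H)=2$. Set $x^*(\omega)=1$ if and only if $\omega$ contains a letter of $H$.

We first bound $f(x^*)$. There are three possibilities for $(\omega,j)$.

- A letter in a position other than $j$ belongs to $H$. Then $P_j(x^*,\omega)=\emptyset$.
- No letter belongs to $H$. Then $x^*(\omega)=0$ and $P_j(x^*,\omega)=H$.
- Only the $j$th letter belongs to $H$. This has probability at most $1/q$.

Since always $N\le2q$ and $C\le1$, we obtain $f_1(x^*)\le4$ and $f_2(x^*)\le1/q$. Hence
$$f(x^*)\le6/K.\tag{4}$$

Next we show that every alternative $y$ satisfies
$$w|x^*-y|\le p_0+2f_2(y).\tag{5}$$
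Let $W_i$ be the set of words having letters of $H$ in exactly $i$ positions. Let $p_i$ be the probability of $W_i$, and $m_i$ the mean of $y$ on $W_i$. Then
$$
\begin{aligned}
w|x^*-y|&=p_0m_0+\sum_{i=1}^kp_i(1-m_i)\\
&=p_0m_0+(1-p_0)(1-m_0)+\sum_{i=0}^{k-1}(p_{i+1}+\dots+p_k)(m_i-m_{i+1}).
\end{aligned}\tag{6}
$$
The first two terms in the last line total at most $p_0$, because $p_0\ge1/2$.

For $0\le i<k$, let $B_i$ be the event that $\omega\in W_i$ and $\omega_j\notin H$. These events are disjoint, and $\Pr(B_i)=p_i(1-i/k)$. By (3),
$$\frac{p_{i+1}}{p_i}=\frac{k-i}{(i+1)(q-1)}\le\frac{1-i/k}{i+1}.$$
Thus $p_{i+r}\le\Pr(B_i)/r!$ for $1\le r\le k-i$, and
$$p_{i+1}+\dots+p_k\le2\Pr(B_i).\tag{7}$$

Condition on $B_i$, and choose $o$ independently and uniformly from $H$. The word $\omega$ is uniform on $W_i$. The word $\omega^{j\to o}$ is uniform on $W_{i+1}$, since each member of $W_{i+1}$ arises from exactly $(i+1)|\Omega\setminus H|$ of the equally likely triples $(\omega,j,o)$. Therefore
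$$
\begin{aligned}
m_i-m_{i+1}&\le\Pr\bigl(y(\omega)=1,\ o\in P_j(y,\omega)\mid B_i\bigr)\\
&\le\mathbf E\bigl[y(\omega)\,C(P_j(y,\omega))\mid B_i\bigr].
\end{aligned}\tag{8}
$$
The second inequality uses $|P\cap H|/|H|\le C(P)$, which holds because $H$ has one letter for each edge.

The right-hand side of (8) is nonnegative. By (7) and (8), the last sum in (6) is at most
$$2\sum_{i=0}^{k-1}\Pr(B_i)\,\mathbf E\bigl[y(\omega)\,C(P_j(y,\omega))\mid B_i\bigr]\le2f_2(y).$$
This proves (5). Since $2f_2(y)\le f(y)$, relations (3)–(5) give
$$Z_f(x^*)\le f(x^*)+p_0\le1/2+7/K.$$
Statement 2 is proved.

Choose $K$ so that $(2-\varepsilon)(1/2+7/K)<1-4/K$. By the construction in Lemma 1, $Z_f(x)$ can be evaluated by a minimum cut computation. A $(2-\varepsilon)$-approximation would therefore decide Problem P2. □

We now finish the proof of Theorem 1. Lemmas 1 and 2 give both hardness claims for integer bounds written in unary.

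In the cut instance, replace each edge by $c_e^-$ parallel edges with interval $[1,1]$ and $c_e^+-c_e^-$ parallel edges with interval $[0,1]$. This changes no regret. Then replace each resulting edge by a path of two edges, one with the old interval and one with $[1,1]$, keeping uncertain edges incident to $b$. If a cut separates the ends of such a path, cutting the edge with the old interval is best in every scenario. Otherwise it is best to cut neither edge. Hence the optimal value is unchanged, and solutions convert back without increasing their regret. The graph is now simple, and Theorem 1 follows.

**Remark.** The ratio 2 is also optimal for the maximum weight independent set problem in bipartite graphs, by complementing the cover. It is optimal for the closure (project selection) problem with signed weights as well, by complementing only one side of the bipartition.

## 4. Dependence on the number of uncertain edges

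SETH [9] asserts that for every $\delta\in(0,1)$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O((2-\delta)^n)$.

**Theorem 2.** *Assume SETH. For no $\delta\in(0,1)$ can Problem ROB.CUT or Problem ROB.COVER be solved in time $(2-\delta)^d$ times a polynomial in the input size. This holds even with integer bounds written in unary.*

**Proof.** By Lemma 1, it suffices to consider Problem P1. Fix $k$ and take a $k$-CNF formula. Let $\Phi(x_1,\dots,x_n)$ be its number of satisfied clauses. Add a variable $x_0$, and expand
$$g(x)=-x_0\,\Phi(x_1,\dots,x_n)=\sum_I g_I\prod_{i\in I}x_i.$$
The coefficients are integers, and $\sum_I|g_I|$ is at most $2^k$ times the number of clauses. Put
$$f(x)=\sum_{g_I<0}g_I\prod_{i\in I}x_i-\sum_{g_I>0}g_I\prod_{i\in I}(1-x_i),\qquad w=1+\sum_I|g_I|.$$
This is an instance of Problem P1 of polynomial size, with $d=n+1$.

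Comparing terms shows that $f(x)-f(\bar x)=g(x)-g(\bar x)$. Any two values of $f$ differ by less than $w$, so the worst alternative for $x$ is $\bar x$. Consequently,
$$Z_f(x)=wd+\begin{cases}-\Phi(x_1,\dots,x_n)&\text{if }x_0=1,\\ \Phi(\bar x_1,\dots,\bar x_n)&\text{if }x_0=0.\end{cases}$$
Thus $\min Z_f=wd-\max\Phi$. An algorithm as in the statement would decide satisfiability in time $O((2-\delta/2)^n)$ for every fixed $k$, contrary to SETH. □

## 5. Solvable and approximable cases: a classification

Fix a finite set $L$ of labels and a finite set $\Gamma$ of functions $\varphi:L^r\to\mathbb Q\cup\{\infty\}$. The arity $r\ge1$ may depend on $\varphi$.

**Problem ROB($\Gamma$).** The input consists of:

- a set of variables, each variable $v$ having a list $L_v\subseteq L$;
- a rational cost interval for each pair $(v,\alpha)$ with $\alpha\in L_v$;
- a collection of *terms* $\varphi(x_{v_1},\dots,x_{v_r})$ with $\varphi\in\Gamma$, repetitions being allowed.

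A labeling $x$ is feasible if it respects the lists and makes every term finite. Its cost under scenario $s$ is the sum of the terms plus $\sum_v c^{(s)}_{v,x_v}$. Find a feasible labeling of minimum worst-case regret, or report that there is no feasible labeling.

This is a case of Problem ROB: regard each pair consisting of a term and a tuple on which it is finite as an element of known cost. Signs are immaterial, since adding a constant to all costs of one variable or one term changes no regret.

Following the theory of valued constraints [7], call a function *expressible* if it is the minimum, over auxiliary variables, of a sum of terms from $\Gamma$ and arbitrary unary functions $L\to\mathbb Q\cup\{\infty\}$. Its *domain* is the set of tuples on which it is finite. Domains of expressible functions are called *definable relations*. They are closed under conjunction, projection, and restriction of coordinates to subsets of $L$.

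Call $\Gamma$ *coupled* if there are an expressible binary function $\psi$ and labels $\alpha_0\ne\alpha_1$, $\beta_0\ne\beta_1$ such that at least three of the values $\psi(\alpha_i,\beta_j)$ are finite and
$$\psi(\alpha_0,\beta_0)+\psi(\alpha_1,\beta_1)\ne\psi(\alpha_0,\beta_1)+\psi(\alpha_1,\beta_0).\tag{9}$$
The negation of this condition is an additive analogue of weak log-modularity, used by Chen et al. [6] to classify counting problems.

If $\Gamma$ is not coupled, no definable binary relation contains exactly three pairs of a $2\times2$ rectangle. Such a relation is therefore a union of *blocks* $B\times B'$, whose left sides are pairwise disjoint and whose right sides are pairwise disjoint. Call $\Gamma$ *rigid* if it is not coupled and every definable binary relation with more than one block has only $1\times1$ blocks.

**Theorem 3.** *For every finite $L$ and finite $\Gamma$, exactly one of the following cases applies.*

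*(a) $\Gamma$ is rigid. Then Problem ROB($\Gamma$) is polynomially solvable.*

*(b) $\Gamma$ is neither rigid nor coupled. Then Problem ROB($\Gamma$) is NP-hard and has an FPTAS.*

*(c) $\Gamma$ is coupled. Then Problem ROB($\Gamma$) is NP-hard to approximate within any constant ratio below 2. Under SETH, it cannot be solved in time $(2-\delta)^d$ times a polynomial, for any $\delta\in(0,1)$.*

For example, the constraints $x=y$ and $x\ne y$ on two labels fall under (a). The equivalence relation with classes $\{0,1\}$ and $\{2\}$ falls under (b). The cost $|x-y|$ on $\{0,1\}$ falls under (c).

We need three lemmas. In all three, **$\Gamma$ is assumed not to be coupled**.

**Lemma 3.** *A definable relation of arity at least two consists of all tuples whose pairs of coordinates lie in its binary projections.*

**Proof.** Let the relation be the domain of $\varphi$, and suppose that a tuple $t$ is a counterexample. Choose a minimal set $I$ of coordinates such that $t_I$ is not in the projection on $I$. Then $|I|\ge3$.

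Minimize $\varphi$ over the coordinates outside $I$, and fix all but three coordinates in $I$ to their values in $t$. We obtain an expressible ternary function $\varphi'$ that is infinite at $(t_1,t_2,t_3)$. By the minimality of $I$, it is finite at some tuples $(t_1',t_2,t_3)$, $(t_1,t_2',t_3)$ and $(t_1,t_2,t_3')$.

Add a penalty $M$ when the third label differs from $t_3$, and minimize over that label. The resulting function $\psi$ is finite at $(t_1,t_2)$, and this value tends to infinity with $M$. The values $\psi(t_1',t_2)$ and $\psi(t_1,t_2')$ stay bounded, and $\psi(t_1',t_2')$ stays bounded below. For large $M$ we obtain (9), a contradiction. □

A *system* consists of variables with lists and of definable binary relations imposed on pairs of distinct variables. These pairs are the edges of its *graph*. A system is *reduced* if its lists are nonempty and each imposed relation $R_{uv}$ is a proper subset of $L_u\times L_v$ with projections $L_u$ and $L_v$.

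Any system can be reduced, or found infeasible, in polynomial time. Repeatedly restrict the relations to the lists and delete labels that have no partner in some relation. Then drop the relations equal to $L_u\times L_v$.

**Lemma 4.** *Consider a reduced system with at least two variables and a connected graph. In polynomial time one can partition each list into nonempty sets $L_v^1,L_v^2$ so that every solution uses only the sets $L_v^1$ or only the sets $L_v^2$.*

**Proof.** Call a proper subset of $B\subseteq L$ a *class of $B$* if it is the left side of a block of a definable binary relation whose left projection is $B$.

**Observation 3.** *Any two classes of $B$ are disjoint or nested.*

Suppose otherwise. Let classes $C,C'$ come from relations $R,R'$, and take $\alpha\in C\setminus C'$, $\beta\in C\cap C'$ and $\gamma\in C'\setminus C$. Choose $p,p'$ with $(\beta,p),(\gamma,p')\in R$. Choose $q,q'$ with $(\beta,q),(\alpha,q')\in R'$. The definable relation
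$$\{(y,z):\ (x,y)\in R\text{ and }(x,z)\in R'\text{ for some }x\in\{\alpha,\beta,\gamma\}\}$$
contains $(p,q)$, $(p,q')$ and $(p',q)$, but not $(p',q')$. This is impossible, since $\Gamma$ is not coupled.

**Observation 4.** *Let $R_{uv}$ be an imposed relation and $C$ a maximal class of $L_u$. Then the image $C'$ of $C$ is a maximal class of $L_v$, and the preimage of $C'$ is $C$.*

The relation $R_{uv}$ has at least two blocks, so their left sides are classes. By Observation 3, $C$ is a union of some of them. Thus $C'$ is a proper subset of $L_v$, and its preimage is $C$.

Let $R$ define the class $C$, and let $p$ be a right label of the corresponding block. Compose the transpose of $R_{uv}$ with $R$. The result has left projection $L_v$, and the labels related to $p$ are exactly those of $C'$. Hence $C'$ is a class.

Let $C''\supseteq C'$ be a maximal class. By the same argument in the opposite direction, its preimage is a class containing $C$, and so equals $C$. Therefore $C''=C'$, which proves Observation 4.

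Now choose a spanning tree of the graph of the system. Form a graph on the pairs $(v,\alpha)$, $\alpha\in L_v$, by joining the pairs allowed by the relations on the tree edges. Each solution lies in one component, and each component contains a label of every variable.

Start from a maximal class at one variable and take its images along the tree. By Observation 4, this gives a nonempty proper union of components. So there are at least two components. Let one of them supply the sets $L_v^1$, and the others the sets $L_v^2$. □

**Lemma 5.** *Every expressible function agrees on its domain with a sum of unary functions.*

**Proof.** Use induction on the total size of the unary projections of the domain of $\varphi$. The cases of arity one and of an empty domain are trivial. Otherwise, by Lemma 3, the domain is the solution set of a reduced system whose lists are these projections.

If the graph of the system is connected, apply Lemma 4, and apply the induction hypothesis to the two restrictions of $\varphi$. The resulting unary functions can be combined, because each variable has disjoint lists in the two restrictions.

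If the graph is disconnected, the domain is a product $R_1\times R_2$. We claim that
$$\varphi(x,y)+\varphi(x',y')=\varphi(x,y')+\varphi(x',y)\qquad(x,x'\in R_1;\ y,y'\in R_2).\tag{10}$$
Otherwise, take a violation for which the total number of coordinates where $x,x'$ differ and where $y,y'$ differ is smallest.

No third tuple $x''\in R_1$ has $x_i''\in\{x_i,x_i'\}$ for all $i$. Indeed, (10) would then hold for $x,x''$ and for $x'',x'$, and hence for $x,x'$. The same is true of $y,y'$.

Restrict each coordinate to the labels it takes in the four tuples of (10). Exactly these four tuples remain. Keep one coordinate where $x,x'$ differ and one where $y,y'$ differ, and minimize over the rest. This gives (9), a contradiction.

By (10), for a fixed $(x^0,y^0)$ in the domain,
$$\varphi(x,y)=\varphi(x,y^0)+\varphi(x^0,y)-\varphi(x^0,y^0).$$
The induction hypothesis applies to the first two summands. □

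**Proof of Theorem 3.** In hardness proofs we may use terms with a fixed expressible function. To implement such a term, insert its defining sum on fresh auxiliary variables, and absorb the unary functions into lists and costs. The auxiliary variables have known costs, so their best values do not depend on the scenario. This replacement is faithful.

*Case (c).* Take $\psi$ as in (9). After renaming the labels, for $x,z\in\{0,1\}$ the value $\psi(\alpha_x,\beta_z)$ is an affine function of $(x,z)$, plus a penalty $\Delta\in(0,\infty]$ when $x=z=0$. Unary functions cancel the affine part.

Take an instance of Problem ROB.COVER with bounds written in unary, and let $W$ be the sum of its upper bounds. Give left nodes the list $\{\alpha_0,\alpha_1\}$ and right nodes the list $\{\beta_0,\beta_1\}$. The label with index 1 receives the interval of the node, and the other label costs zero. On each edge, place enough copies of the penalty for their sum to exceed $W$.

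Covers keep their costs. Any other labeling is infeasible or is more expensive than every cover in every scenario, so it can be replaced by the cover consisting of all nodes. The reduction is faithful, and Theorems 1 and 2 apply.

*Cases (a) and (b).* By Lemmas 3 and 5, each term can be replaced by list restrictions, definable binary relations and known unary costs. As $\Gamma$ is fixed, this takes polynomial time. We obtain a system in which only labels carry costs.

In case (a), relations with a single block are just list restrictions, and all other relations are partial bijections. Each connected component of the remaining system has at most $|L|$ solutions, since the label of one variable determines the rest. Worst-case regret is additive over components, so each component can be solved by enumeration.

In case (b), we recursively build a directed series-parallel network. Its arcs are distinct pairs $(v,\alpha)$, and its source–sink paths are exactly the solutions. First reduce the system, and report infeasibility if a list becomes empty. Then proceed as follows.

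1. If there is one variable, use one parallel arc for each label.
2. If the graph is disconnected, connect the networks of its components in series. The system is infeasible if any component is.
3. Otherwise apply Lemma 4, and connect the networks of the two restricted systems in parallel. Omit an infeasible branch, and report infeasibility if both branches are infeasible.

Each recursive step partitions the available pairs $(v,\alpha)$ into at least two nonempty parts, so the construction is polynomial. Give each arc the interval of its pair, after shifting the costs of each variable to be nonnegative. All regrets are preserved. Kasperski and Zieliński [11,12] proved that the interval data minmax regret shortest path problem on series-parallel multidigraphs has an FPTAS. Hence so does Problem ROB($\Gamma$).

It remains to prove NP-hardness in case (b). As in the hardness proof for series-parallel paths [11], we use Partition [8]: given positive integers $a_1,\dots,a_n$ with sum $2B$, decide whether some subset has sum $B$.

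Since $\Gamma$ is not rigid, restriction and, if necessary, transposition give a definable relation
$$\{(\alpha,\beta_0),\ (\alpha,\beta_1),\ (\alpha',\beta')\},$$
where $\alpha\ne\alpha'$ and the three right labels are distinct. A unary function of the second argument cancels any finite costs on these pairs. Impose the relation on the pairs of variables $(u,v_i)$, $i\in[n]$, and use these intervals:

| Pair | $(u,\alpha)$ | $(u,\alpha')$ | $(v_i,\beta_0)$ | $(v_i,\beta_1)$ | $(v_i,\beta')$ |
|---|---|---|---|---|---|
| Interval | $[0,0]$ | $[2B,4B]$ | $[2a_i,2a_i]$ | $[0,3a_i]$ | $[0,0]$ |

The labeling with $x_u=\alpha'$ has worst-case regret $4B$. For a labeling with $x_u=\alpha$, let $t$ be the sum of the $a_i$ with $x_{v_i}=\beta_1$. Its largest regret against alternatives using $\alpha$ is $2(2B-t)+t=4B-t$. Against the alternative using $\alpha'$, it is $2(2B-t)+3t-2B=2B+t$. Its worst-case regret is thus $3B+|t-B|$. The optimal value equals $3B$ exactly when the Partition instance has a solution. □

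**Remark.** In case (c), the best ratio is determined by the problem without uncertainty. That problem is a conservative valued constraint problem, and is either polynomially solvable or NP-hard by the dichotomy of Kolmogorov and Živný [15]. If it is polynomially solvable, the algorithms of [10] and [4] match the two lower bounds. If it is NP-hard, no finite ratio is attainable unless $\mathrm P=\mathrm{NP}$, because the optimal regret for degenerate intervals is zero (see [13,14]).

**Remark.** Case (b) requires at least three labels and a function taking the value $\infty$. If all functions of $\Gamma$ are finite, Lemma 5 gives a simple criterion. Problem ROB($\Gamma$) falls under (a) when every function is a sum of unary functions, and under (c) otherwise.

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten, Complexity of the min–max (regret) versions of min cut problems, Discrete Optim. 5 (2008) 66–73.

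[2] H. Aissi, C. Bazgan, D. Vanderpooten, Min–max and min–max regret versions of combinatorial optimization problems: a survey, European J. Oper. Res. 197 (2009) 427–438.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[4] I. Averbakh, V. Lebedev, Interval data minmax regret network optimization problems, Discrete Appl. Math. 138 (2004) 289–301.

[5] A. Billionnet, M. Minoux, Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions, Discrete Appl. Math. 12 (1985) 1–11.

[6] X. Chen, M. Dyer, L.A. Goldberg, M. Jerrum, P. Lu, C. McQuillan, D. Richerby, The complexity of approximating conservative counting CSPs, J. Comput. System Sci. 81 (2015) 311–329.

[7] D. Cohen, M. Cooper, P. Jeavons, A. Krokhin, The complexity of soft constraint satisfaction, Artificial Intelligence 170 (2006) 983–1016.

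[8] M. Garey, D. Johnson, Computers and Intractability, Freeman, 1979.

[9] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[10] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Inform. Process. Lett. 97 (2006) 177–180.

[11] A. Kasperski, P. Zieliński, The robust shortest path problem in series-parallel multidigraphs with interval data, Oper. Res. Lett. 34 (2006) 69–76.

[12] A. Kasperski, P. Zieliński, On the existence of an FPTAS for minmax regret combinatorial optimization problems with interval data, Oper. Res. Lett. 35 (2007) 525–532.

[13] A. Kasperski, P. Zieliński, Robust discrete optimization under discrete and interval uncertainty: a survey, in: Robustness Analysis in Decision Aiding, Optimization, and Analytics, Springer, 2016, pp. 113–143.

[14] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

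[15] V. Kolmogorov, S. Živný, The complexity of conservative valued CSPs, J. ACM 60 (2) (2013), Article 10.

[16] P. Kouvelis, G. Yu, Robust Discrete Optimization and Its Applications, Kluwer, 1997.

[17] P.-H. Lee, M.-T. Tsai, H.-L. Wang, On the complexity of finding 1-center spanning trees, in: 19th International Symposium on Algorithms and Data Structures (WADS), 2025.

[18] J.-C. Picard, H.D. Ratliff, Minimum cuts and related problems, Networks 5 (1975) 357–370.

[19] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[20] J.M.W. Rhys, A selection problem of shared fixed costs and network flows, Management Sci. 17 (1970) 200–207.
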